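# Revisiting Collapsibility: Necessary Data for Regression via Separators

Claude

*Autonomous unpublished manuscript*

## Summary

A graphical model is collapsible onto a set exactly when the set contains a minimal separator of each of its non-adjacent pairs. This criterion concerns the joint distribution of all retained variables, whereas the object of interest is often a regression. We determine which data are needed to compute the maximum likelihood estimate of any conditional distribution, in every Gaussian graphical model and every hierarchical log-linear model. They are the sufficient margins within an explicit family of minimal collapsible sets. None of these margins can be dispensed with, and omitting any variable in the sets loses asymptotic efficiency at almost every parameter value. The separator criterion for collapsibility is a special case.

*Some key words:* Collapsibility; Conditional distribution; Gaussian graphical model; Minimal collapsible set; Minimal separator.

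## 1. Introduction

A model is collapsible onto a set of variables if fitting and marginalizing can be done in either order. Asmussen & Edwards (1983) characterized this property for hierarchical log-linear models, and Frydenberg (1990) did so for graphical models with continuous variables. Madigan & Mosurski (1990) asked for the smallest collapsible set containing a target and found it for decomposable models. Malvestuto (2001), Wang et al. (2011) and Heng & Sun (2023) treated more general models.

Heng et al. (2025, Theorem 1) showed that a graphical model is collapsible onto $A$ if and only if $A$ contains a minimal separator of every non-adjacent pair in $A$. Their close minimal separator absorption (CMSA) algorithm finds the minimal collapsible set, and Heng et al. (2026) use it to decompose graphs.

That set is minimal among the sets whose entire fitted margin is preserved. An analyst who wants only the regression of responses $Y$ on covariates $X$ asks for less, and may use any estimator. Collapsing onto a set containing $X\cup Y$ is then sufficient, but it can retain unnecessary variables. Conversely, a variable independent of $Y$ given $X$ can be indispensable.

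This note gives the exact criterion. For each component $C$ of the graph with $X$ removed that meets $Y$, form the minimal collapsible set containing $Y\cap C$ and the neighbours of $C$. Theorem 1 shows that the sufficient margins within these sets are precisely the data required. The theorem of Heng et al. (2025) is the case in which the model is graphical, $X$ is empty and only $Y$ is observed.

The contribution has two parts: the treatment of conditional targets in both families, and the Gaussian necessity argument, which is needed even when $X$ is empty. Didelez & Edwards (2004) and Liu & Guo (2013) study collapsibility of conditional models, which leave the covariate distribution unspecified. Here the joint model constrains that distribution. The closest work in aim is Guo et al. (2023), who identify the variables needed to estimate an interventional mean efficiently in a directed acyclic graph. We follow them in asking on which variables the efficient influence function depends.

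## 2. Log-linear and Gaussian models and their graph representation

Let $x=(x_v)_{v\in V}$. The model $\mathcal L$ is of one of two kinds.

In a *hierarchical log-linear model*, each $x_v$ has finitely many levels, including $0$ and $1$, and occurs in some generator. The *faces* are the subsets of generators, and the *terms* are the non-empty faces. The edges of the graph $G$ are the faces of size two. We write $U_S$ for the space of all functions of $x_S$.

In a *Gaussian graphical model*, $x$ is centred and its precision matrix vanishes on the non-edges of $G$. The faces are the complete sets, and the terms are the vertices and edges. Now $U_S$ is spanned by $1$ and the products $x_ux_v$ with $u,v\in S$.

For a non-empty collection $\Gamma$ of sets, put $U(\Gamma)=\sum_{S\in\Gamma}U_S$, and let $U$ be this sum over all terms. In both cases $\mathcal L$ consists of the positive densities $p$ with $\log p\in U$. The model $\mathcal L_B$ for $x_B$ retains the terms contained in $B$.

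The data $q$ are a positive table of proportions or a positive definite matrix of second moments. The margin $q_S$ is the corresponding marginal table or principal submatrix. We use the global Markov property and standard exponential family theory (Lauritzen, 1996). Expectations of a basis of $U$ modulo constants are analytic coordinates on $\mathcal L$, ranging over an open convex set. The maximum likelihood estimate $\hat p$ has the same coordinates as $q$. A non-zero analytic function on $\mathcal L$ vanishes only on a null set.

We write $G_B$ for an induced subgraph, $G-B$ for $G_{V\setminus B}$, and $N(B)$ for the vertices outside $B$ with a neighbour in $B$. A set $S$ *separates* $A$ from $T$ if it meets every path from $A$ to $T$, including one-vertex paths. The three sets may overlap. An *ear* of $B$ is an induced path whose ends lie in $B$ and whose interior is non-empty and lies outside $B$.

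## 3. Identifying the necessary data

### 3.1. Minimal collapsible set

Call $B$ *closed* if $N(M)$ is a face for every component $M$ of $G-B$. The $B$-margin of $\hat p$ equals the estimate under $\mathcal L_B$ for all data if and only if $B$ is closed (Asmussen & Edwards, 1983, Theorem 2.3; Frydenberg, 1990). The next facts are essentially known (Malvestuto, 2001; Wang et al., 2011; Heng & Sun, 2023), and we prove them in the form required.

**Lemma 1.** *Every $A\subseteq V$ has a smallest closed superset $H(A)$, with the following properties.*

(i) *A vertex $v$ lies outside $H(A)$ if and only if a face not containing $v$ separates $v$ from $A$.*

(ii) *Every induced path between vertices of $H(A)$ lies in $H(A)$. If all complete sets are faces, then $H(A)$ is obtained from $A$ by adding ears, in any order, until none remains.*

*Proof.* Call a connected set $M\subseteq V\setminus A$ removable if $N(M)$ is a face. Suppose that $M$ and $M'$ are removable, their union is connected and $M'\not\subseteq M$. Then $M'$ meets the complete set $N(M)$, so $N(M\cup M')\subseteq N(M')$ and the union is removable.

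The maximal removable sets are therefore the components of their union. The complement of this union is closed and lies in every closed superset of $A$. A vertex belongs to a removable set exactly when it is separated as in (i).

An induced path cannot leave and re-enter a closed set, because faces are complete. If a component of $G-B$ has two non-adjacent neighbours, a shortest path between them through the component is an ear of $B$. This gives (ii). ∎

### 3.2. Characterization for conditional distributions

Let $X$ and $Y$ be disjoint, with $Y$ non-empty. Let $\theta$ be the law of $x_Y$ given $x_X$, represented by its conditional probabilities, or by its regression coefficients and residual covariances. Put $\hat\theta=\theta(\hat p)$. If $C_1,\ldots,C_k$ are the components of $G-X$ that meet $Y$, then

$$
p(x_Y\mid x_X)=\prod_{j=1}^k p(x_{Y\cap C_j}\mid x_{N(C_j)}). \tag{1}
$$

Define

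$$
H_j=H\{(Y\cap C_j)\cup N(C_j)\}\qquad(j=1,\ldots,k).
$$

The *derivative along* $r\in U$ is the derivative at $\varepsilon=0$ along the curve proportional to $p\exp(\varepsilon r)$. The efficient influence function $\phi_p$ is the vector of mean-zero elements of $U$ such that $\theta$ has derivative $E_p(\phi_pr)$ along every $r\in U$. It is analytic in $p$.

For a fixed term $F$, let $U^-$ be the sum of the constants and the spaces $U_S$ over terms $S\not\supseteq F$. The following key lemma is proved in §§3.3 and 3.4.

**Lemma 2.** *Let $C$ be connected, $\emptyset\ne Y\subseteq C$ and $X=N(C)$. Let $F\subseteq H(X\cup Y)$ be a term, and an edge in the Gaussian case. There are $p\in\mathcal L$ and $r\in U$, orthogonal to $U^-$ in $L^2(p)$, such that the law of $x_Y$ given $x_X$ has non-zero derivative along $r$.*

**Theorem 1.** *Let $\mathcal L$ be a Gaussian graphical model or a hierarchical log-linear model. For a non-empty collection $\Gamma$ of subsets of $V$, the following are equivalent.*

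(i) *Every term contained in some $H_j$ is contained in a member of $\Gamma$.*

(ii) *The estimate $\hat\theta$ is a function of the margins $(q_S:S\in\Gamma)$.*

(iii) *It is such a function on some non-empty open set of data.*

(iv) *All components of $\phi_p$ belong to $U(\Gamma)$ for a set of $p\in\mathcal L$ of positive measure.*

*Proof.* The estimate of the $j$th factor in (1) can be computed under $\mathcal L_{H_j}$, because $H_j$ is closed. Hence (i) implies (ii), which implies (iii).

A perturbation of $q$ is a linear functional $\delta$ on $U_V$ that vanishes on constants. It moves $\hat p$ along the $r\in U$ satisfying $E_{\hat p}(ru)=\delta(u)$ for all $u\in U$, and so moves $\hat\theta$ at rate $\delta(\phi_{\hat p})$. Under (iii) this rate is zero whenever $\delta$ vanishes on $U(\Gamma)$. Thus the components of $\phi_{\hat p}$ lie in $U(\Gamma)$. The map $q\mapsto\hat p$ is open, so (iv) follows.

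Assume (iv). By analyticity it holds at every $p$. Suppose that a term $F\subseteq H_j$, an edge in the Gaussian case, lies in no member of $\Gamma$. The decomposition into factorial interactions, or into monomials, gives $U\cap U(\Gamma)\subseteq U^-$. Hence $\theta$, and with it the $j$th factor in (1), has zero derivative along every $r\in U$ orthogonal to $U^-$. This contradicts Lemma 2.

It remains to cover Gaussian vertices. By Lemma 1, $G_{H_j}$ is connected, so each of its vertices lies on one of its edges unless $H_j=\{v\}$. In that case the variance $\sigma_{vv}$ is a component of $\theta$. Its influence function is $x_v^2-\sigma_{vv}$, so $v$ lies in a member of $\Gamma$. ∎

**Corollary 1.** *Let $X\cup Y\subseteq B\subseteq V$.*

(i) *The models $\mathcal L$ and $\mathcal L_B$ give the same estimate of $\theta$ for all data if and only if $B\supseteq\bigcup_jH_j$.*

(ii) *If this inclusion fails, then at almost every $p\in\mathcal L$ some component of $\theta$ has the following property: every regular estimator based on observations of $x_B$ has larger asymptotic variance than the maximum likelihood estimator based on $x$.*

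*Proof.* Necessity in (i) is Theorem 1 with $\Gamma=\{B\}$. Suppose that the inclusion holds. A shortest path through $C_j$ from a vertex of $Y\cap C_j$ to a vertex of $(Y\cap C_j)\cup N(C_j)$ is induced, so it lies in $H_j$. Thus (1) has the same factors under $\mathcal L_B$. Each $H_j$ is also closed in $\mathcal L_B$, so both models estimate the $j$th factor from $\mathcal L_{H_j}$.

For (ii), Theorem 1 gives, at almost every $p$, a component $\varphi$ of $\phi_p$ that is not a function of $x_B$. The corresponding component of $\hat\theta$ has asymptotic variance $\nu=E_p(\varphi^2)$. Along $\varphi$, the parameter has derivative $\nu$, while $x_B$ has Fisher information $\iota=E_p\{E_p(\varphi\mid x_B)^2\}<\nu$. Here $\iota>0$, since the parameter is a smooth function of the $B$-margin. The convolution theorem (van der Vaart, 1998, Theorem 8.8) bounds the asymptotic variance of a regular estimator below by $\nu^2/\iota>\nu$. ∎

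*Remark 1.* Take $\mathcal L$ graphical, $X=\emptyset$ and $Y=B=A$. The inclusion becomes $H(A)=A$, which says that no component of $G-A$ has two non-adjacent neighbours. Equivalently, each non-adjacent pair in $A$ has a separator, and hence a minimal separator, inside $A$. This is Theorem 1 of Heng et al. (2025). For any graphical model, each $H_j$ can be found by one call of their algorithm.

For the proofs, call $T$ *linked* if every face separating $F$ from $T$ contains $F$. In Lemma 2, $X\cup Y$ is linked by Lemma 1(i).

### 3.3. Close separator chains in log-linear models

We move a separator from $F$ to the target. Each move is a close separator step of the kind used by Berry et al. (2000) and Takata (2010).

**Lemma 3.** *For $F,T\subseteq V$ there are sets $S_0,\ldots,S_n$, with $S_0\subseteq F$ and $S_n\subseteq T$, having the following properties. Here $W_j=S_0\cup\cdots\cup S_j$, $O_j=S_{j-1}\setminus S_j$ and $I_j=S_j\setminus S_{j-1}$.*

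(i) *The set $S_j$ separates $F\cup W_j$ from $T$.*

(ii) *The sets $O_j$ and $I_j$ are non-empty, and every vertex of one is adjacent to every vertex of the other.*

(iii) *The set $I_j$ misses $W_{j-1}$, and its neighbours in $W_{j-1}$ lie in $S_{j-1}$.*

*Proof.* Add a vertex $t$ with neighbour set $T$. Let $D_0$ be its component after removing $F$. We construct decreasing connected sets $D_j\ni t$ and put $S_j=N(D_j)$.

Suppose that $S_{j-1}\not\subseteq T$. For $s\in S_{j-1}\setminus T$, let $D(s)$ be the component of $t$ in $D_{j-1}\setminus N(s)$. Choose $D_j$ maximal among these sets. It is a proper subset of $D_{j-1}$, so the construction terminates and $I_j=S_j\cap D_{j-1}$ is non-empty. The chosen $s$ lies in $O_j$.

Any $s'\in O_j$ has no neighbour in $D_j$. Hence $s'\notin T$ and $D_j\subseteq D(s')$. Maximality gives equality, so $I_j\subseteq N(s')$. This proves (ii). Parts (i) and (iii) follow because $F\cup W_j$ misses $D_j$, while $T\subseteq D_j\cup S_j$ and $I_j\subseteq D_{j-1}$. ∎

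Let $J_S$ be the operator that centres a function in each variable of $S$ in turn, with equal weights on the levels. It extracts the highest-order interaction and annihilates functions of proper subsets of $S$. Take $J_\emptyset$ to be the identity.

Fix $g\in U_F$ with $J_Fg\neq0$. For any law $p$, possibly with zero cells, let $r_p$ be the residual of $g$ on $U^-$ in $L^2(p)$, set to zero off the support.

**Lemma 4.** *The map $p\mapsto p\,r_p$ is continuous.*

*Proof.* Let $p_i\to p$. Since $E_{p_i}(r_{p_i}^2)\le\max g^2$, we have $p_ir_{p_i}\to0$ off the support of $p$, and $r_{p_i}$ is bounded on that support. Every limit point there is the restriction of an element of $g+U^-$ and is orthogonal to $U^-$ under $p$. It therefore equals $r_p$. ∎

*Proof of Lemma 2 for log-linear models.* Put $T=X\cup Y$. The derivative of $\log p(x_Y\mid x_X)$ along $r_p$ is $E_p(r_p\mid x_T)-E_p(r_p\mid x_X)$. By Lemma 4, it suffices to find $p$ in the closure of $\mathcal L$ for which this difference is non-zero with positive probability. We identify a law of $x_W$ with a law of $x$ by setting the other variables to $0$.

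Apply Lemma 3. Since $T$ is linked, any $S_j$ that is a face contains $F$; in particular $S_0=F$. We claim that for each $j$ there is a law $p$ in the closure of $\mathcal L_{W_j}$, with positive $S_j$-margin, such that

$$
J_{S_j}E_p(r_p\mid x_{S_j})\ne0. \tag{2}
$$

For $j=0$ the uniform law will do.

Let $p$ satisfy the claim at $j-1$. Write $O=O_j$, $I=I_j$, $Z=S_{j-1}\cap S_j$, $w=x_{W_{j-1}}$ and $y=x_I$. Put $h(w_O,w_Z)=E_p(r_p\mid w_O,w_Z)$ and $\bar h(w_Z)=E_p(r_p\mid w_Z)$. As $O\ne\emptyset$, the induction hypothesis shows that $J_Zh(\xi,\cdot)$ varies with $\xi$. Choose $\xi$ with $J_Z\{\bar h-h(\xi,\cdot)\}\ne0$, and define

$$
p_\varepsilon(w,y)\propto p(w)\,\varepsilon^{|y|}\,1\{y=0\text{ or }w_O=\xi\},
$$

where $|y|$ counts the non-zero entries. The indicator is the product of $1\{y_v=0\text{ or }w_s=\xi_s\}$ over $v\in I$ and $s\in O$. These pairs are edges, so $p_\varepsilon$ lies in the closure of $\mathcal L_{W_j}$. Its $S_j$-margin is positive, and $p_\varepsilon\to p$ as $\varepsilon\to0$.

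On the support of $p_\varepsilon$,

$$
r_{p_\varepsilon}(w,y)=r_{p_\varepsilon}(w,0)+\ell_\varepsilon(w_Z,y),\qquad J_{S_j}\ell_\varepsilon=0 .
$$

Indeed, the difference of the two residuals is a sum over faces within $W_j$ that meet $I$ and do not contain $F$. By Lemma 3(iii) these lie in $O\cup Z\cup I$. The difference vanishes when $y=0$, and otherwise $w_O=\xi$, so we may substitute $\xi$ for $w_O$. Each summand then depends on a face within $S_j$ that does not contain $F$, which is a proper subset of $S_j$.

By Lemma 4, $r_{p_\varepsilon}(w,0)\to r_p(w)$. Consequently

$$
E_{p_\varepsilon}(r_{p_\varepsilon}\mid w_Z,y)-\ell_\varepsilon(w_Z,y)\;\longrightarrow\; h(\xi,w_Z)+1\{y=0\}\{\bar h(w_Z)-h(\xi,w_Z)\}.
$$

Applying $J_{S_j}$ to the limit gives the non-zero product of $J_I1\{y=0\}$ and $J_Z\{\bar h-h(\xi,\cdot)\}$. Thus (2) holds for $p_\varepsilon$ when $\varepsilon$ is small, proving the claim.

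Take the law $p$ for $j=n$, and write $S=S_n$ and $W=W_n$. Lemma 3(i) gives $W\cap T=S$. If $S$ meets $Y$, then (2) shows that $E_p(r_p\mid x_T)$ depends on $x_Y$, as required.

Otherwise $S\subseteq X$, and Lemma 3(i) shows that $C$ misses $W$. Choose $\xi$ with $E_p(r_p\mid x_S=\xi)\neq0$. Give all variables in $C$ a common value $y\in\{0,1\}$, and put

$$
p_\varepsilon(x_W,y)\propto p(x_W)\,\varepsilon^y\,1\{y=0\text{ or }x_S=\xi\}.
$$

These constraints can be imposed edge by edge, since $C$ is connected and $S\subseteq N(C)$. So $p_\varepsilon$ lies in the closure of $\mathcal L$. The main effects of $C$ belong to $U^-$, so the residual has mean zero given $(x_S,y)=(\xi,1)$. Its mean given $(\xi,0)$ tends to $E_p(r_p\mid x_S=\xi)\ne0$. These two events specify values of $x_T$ with the same $x_X$, which completes the proof. ∎

### 3.4. Induced path absorption in Gaussian models

Gaussian margins have no interactions above second order, so (2) has no counterpart. We instead prove statements about covariances and regressions together, by induction on the graph.

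Write $F=\{a,b\}$ and let $G^-$ be $G$ without the edge $F$. The variances and edge covariances are coordinates on $\mathcal L$. Let $\partial$ be the partial derivative with respect to $\sigma_{ab}$, and put $m_{uv}=\partial\sigma_{uv}$ for all $u,v$. Thus $m$ vanishes on the diagonal and on the edges of $G^-$. If $r$ is the residual of $x_ax_b$ on $U^-$, the derivative along $r$ is $E(r^2)\,\partial$.

Let $\beta=\beta(c\mid X)$ be the coefficient vector in the regression of $x_c$ on $x_X$. Differentiating the normal equations shows that $\partial\beta=0$ if and only if

$$
m_{uc}=\sum_{w\in X}m_{uw}\beta_w\qquad(u\in X). \tag{3}
$$

When an edge is contracted below, the merged vertex inherits the neighbours and roles of both ends.

**Lemma 5.** *The identity $\partial\beta(c\mid X)\equiv0$ is preserved by deleting a vertex outside $F\cup\{c\}$. It is also preserved by contracting an edge of $G^-$, provided that $c$ is not merged with a vertex of $X$ and that $a,b$ remain non-adjacent in $G^-$.*

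*Proof.* With $e=x_c-\beta^{\mathrm T}x_X$, condition (3) reads $E(r\,e\,x_w)=0$ for $w\in X$. For deletion, make the vertex independent of the others. Then $r$ and $e$ are the residuals of the smaller model.

To contract $uv$, take a precision form $K'$ in the contracted model. Choose a quadratic form $K$ with the zero pattern of $G$ that equals $K'$ when $x_v=x_u$, and add $\eta^{-2}(x_v-x_u)^2$. In the coordinates $x_{V\setminus\{v\}}$ and $z=(x_v-x_u)/\eta$, this form tends to $K'+z^2$ as $\eta\to0$. It is therefore positive definite for small $\eta$.

In the monomial basis of $U^-$, replace $x_v^2$ by $z^2$. For $w\ne v$, replace $x_vx_w$ by $zx_w$ whenever $x_ux_w\in U^-$ also. This basis converges to a linearly independent family, consisting of a basis of the contracted $U^-$ together with $z^2$ and some products $zx_w$. In the limit $z$ is independent of the other variables, so $r$ converges to the residual in the contracted model. So does $e$, on replacing the regressor $x_v$ by $z$ if both $u$ and $v$ lie in $X$. The equations $E(r\,e\,x_w)=0$ pass to the limit. ∎

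A set $T$ is linked exactly when no complete set of $G^-$ separates $F$ from $T$. Supersets of linked sets are linked, and we use two further observations.

(a) Let $T$ be linked and let $G'$ be an induced subgraph containing $F$. If every path from $F$ to $T$ has an initial segment in $G'$ ending in $T'$, then $T'$ is linked in $G'$.

(b) Form $G^t$ from $G^-$ by adding a vertex $t$ with neighbour set $T$. By Lemma 1, $T$ is linked if and only if $t$ is eventually absorbed when ears of $G^t$ are added to $F$. The two neighbours of $t$ on the first ear containing it then form a linked pair in $T$.

**Proposition 1.** (i) *If $\{c,d\}$ is linked, then $m_{cd}\not\equiv0$.*

(ii) *Let $c\notin X$ and let $C$ be the component of $c$ in $G-X$. If $N(C)\cup\{c\}$ is linked, then $\partial\beta(c\mid X)\not\equiv0$.*

If $C$ meets $F$, then $F\subseteq C\cup N(C)$. By (a), it is then enough in (ii) that $X\cup\{c\}$ be linked.

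*Proof.* Assume both parts for all graphs with fewer vertices.

*Part (i).* The case $\{c,d\}=F$ is trivial. Otherwise $c$ and $d$ are non-adjacent in $G$. Let $C$ be the component of $c$ in $G-N(d)$. We claim that, after possibly exchanging $c$ and $d$, we have $d\notin F$ and $N(C)\cup\{c\}$ is linked in $G-d$.

If $C$ meets $F$ for one of the two labellings, this follows from (a). If not, neither vertex lies in $F$. On any path from $F$ to $\{c,d\}$, the first vertex in $N(c)\cup N(d)$ must then be adjacent to both. It lies in $N(C)$, and (a) applies again.

Put $\beta=\beta\{c\mid N(d)\}$. By (ii) for $G-d$, some $\partial\beta_u$ is non-zero at a law under which $x_d$ is independent of the rest. The Markov property gives $\sigma_{cd}=\sum_{w\in N(d)}\beta_w\sigma_{wd}$. Since $d\notin F$,

$$
m_{cd}=\sum_{w\in N(d)}\sigma_{wd}\,\partial\beta_w .
$$

Moving only the coordinate $\sigma_{ud}$ slightly away from zero gives $m_{cd}\neq0$.

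*Part (ii).* By the Markov property we may take $X=N(C)$. Put $T=X\cup\{c\}$ and suppose that $\partial\beta\equiv0$.

First suppose that $C$ misses $F$. By (a), $X$ is linked in $G-C$. Contract $C$ to $c$ using Lemma 5, so that the left side of (3) vanishes. Take any law in the model on $G-C$, and attach $c$ by a single small precision entry at $(c,w)$, where $w\in X$. Only $\beta_w$ is non-zero, so (3) gives $m_{uw}=0$ for $u\in X$. Letting the entry tend to zero shows that $m$ vanishes identically on $X\times X$ in $G-C$. This contradicts (b) and (i).

Now suppose that $C$ meets $F$. Call an operation of Lemma 5 *admissible* if afterwards $T$ is still linked and a path avoiding $X$ still joins $c$ to $F$. By induction, no operation is admissible. We deduce that

$$
\text{the non-edges of }G^-\text{ within }T\text{ form a forest.} \tag{4}
$$

In proving (4), adjacency and ears refer to $G^t$. If $F\subseteq T$, then $c\in F$ and deleting any vertex of $T\setminus F$ would be admissible. Hence $T=F$ and (4) holds.

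Otherwise, choose $B\subseteq V$ maximal among the sets obtained from $F$ by adding ears for which $Q=T\cap B$ is complete. By (b), $B$ has an ear. If a vertex outside $B$ and outside an ear has two non-adjacent neighbours on that ear, we can *reroute* through it. This means replacing the part between its first and last neighbours by the vertex, and it gives another ear.

*Step 1: every ear $P$ of $B$ contains $X\setminus B$.* Either $t\in P$, or $T\cap(B\cup P)$ is incomplete by maximality. In both cases $t$ is absorbed within $B\cup P\cup\{t\}$. Deleting a vertex of $X$ outside $B\cup P$ would therefore be admissible.

If $X\subseteq B$, every non-edge in $T$ contains $c$, and (4) holds. Assume that $X\not\subseteq B$. If $c\notin B$, Step 1 shows that $N(c)\cap B$ is complete, so contracting an edge at $c$ creates no edge within $B$. Fix an ear $P$, through $t$ if possible, and failing that through $c$ if possible.

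*Step 2: $c\in B\cup P$.* Suppose not. Since $C$ meets $F$, the vertex $c$ has a neighbour $o\in C$.

If $t\notin P$, then $N(c)\cap P$ is complete, as otherwise we could reroute through $c$. If $t\in P$, then $o\notin P$. For otherwise rerouting through $c$, which is adjacent to both $o$ and $t$, would omit the neighbour of $t$ between them. That vertex lies in $X\setminus B$, contrary to Step 1.

In either case, contracting $co$ creates no edge within $B$, within $P$ or within $X$. So $t$ is still absorbed and the contraction is admissible, a contradiction.

*Step 3: the vertices of $T$ on $P$.* We now have $T\setminus B\subseteq P$. If $t\in P$, then $T\cap P$ consists of its two neighbours on $P$. If $t\notin P$, then $T\cap P$ is complete, as otherwise we could reroute through $t$. Hence $|T\cap P|\le2$. If $|T\setminus B|=1$, the non-edges form a star. There remains the case $T\setminus B=T\cap P=\{u,w\}$. Let $u'\notin T$ be the neighbour of $u$ on $P$ on the side away from $w$.

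Suppose that $c\in\{u,w\}$, say $c=u$. Contracting $uu'$ preserves the subgraph on $B$ and leaves an ear containing $w$. This is admissible if $t\in P$ or if $w$ has a non-neighbour in $Q$. So neither holds, and every non-edge in $T$ contains $c$.

Suppose that $u,w\in X$ and $t\notin P$, so that $u$ and $w$ are adjacent. If a vertex of $Q$ were adjacent to neither, contracting $uw$ would be admissible. Hence the non-edges form at most two disjoint stars.

Suppose finally that $u,w\in X$ and $t\in P$, so that $c\in B$. By Step 1, $N(u)\cap B$ is complete. Contracting $uu'$ thus preserves the subgraph on $B$ and leaves an ear through $t$. If $u'\in B$, it is adjacent to every $z\in Q$, since otherwise $(u',u,z)$ or $(u',u,t,z)$ would be an ear missing $w$. So $X\cap B$ remains complete after the contraction. By Lemma 1 applied to $G^-_B$, it cannot separate $c$ from $F$. The contraction is admissible, so this case does not occur. This proves (4).

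By (b), (i) and (4), the pairs in $T$ on which $m\not\equiv0$ form a forest with at least one edge. It has two leaves, so it has a leaf $z\ne c$. Let $y$ be the neighbour of $z$ in this forest. Equation (3) at $z$ gives $m_{zc}\equiv0$ if $y=c$, and $m_{zy}\beta_y\equiv0$ otherwise. But $\beta_y\not\equiv0$ for $y\in N(C)$, as is seen by taking non-zero off-diagonal precision entries only along a path through $C$ from $c$ to $y$. By analyticity, both alternatives contradict $m_{zy}\not\equiv0$. ∎

*Proof of Lemma 2 for Gaussian models.* If $C$ misses $F$, then $X$ is linked by (a). Apply Proposition 1(ii) to $\beta(c\mid X)$ for any $c\in Y$. If $C$ meets $F$, let $c$ be the first vertex of $Y$ on a path within $C$ from $F$ to $Y$. Its component after removing $(X\cup Y)\setminus\{c\}$ meets $F$, so Proposition 1(ii) applies to the regression on that set.

In both cases the coefficients are smooth functions of the law of $x_Y$ given $x_X$. That law therefore has non-zero derivative along $r$ at some $p$. ∎

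## 4. Worked examples

*Example 1.* Consider the Gaussian model in which each of $1,2,5$ is adjacent to $3$ and $4$, with no other edges. Take $Y=\{1\}$ and $X=\{2\}$. Vertex $5$ lies on no induced path between $1$ and $2$, and in no minimal separator of them. Nevertheless $H_1=V$.

Let the sample variances be $1$. Let the edge covariances be $1/2$ at vertices $1$ and $2$, and $\tau$ at vertex $5$. The estimate maximizes the determinant subject to these values, so $z=1+\hat\sigma_{34}$ maximizes

$$
(2-z)(z-1/2)^2(z-2\tau^2)/z^2
$$

over $\max(1/2,2\tau^2)<z<2$. The fitted slope is $\hat\sigma_{12}=1/(2z)$. It equals $(\sqrt3-1)/2$ when $\tau=0$ and $1/3$ when $\tau^2=3/8$.

*Example 2.* The moral graph of the Asia network, used by Heng et al. (2025), has edges $at$, $tl$, $te$, $le$, $ex$, $ed$, $eb$, $db$, $sl$ and $sb$. Take $Y=\{d\}$.

For $X=\{e,s\}$ we obtain $C_1=\{b,d\}$ and $H_1=\{b,d,e,l,s\}$. Thus $l$ is needed for efficient estimation, although it is independent of $d$ given $X$. For $X=\{b,e,s\}$ we obtain $H_1=\{b,d,e\}$. Now $l$ can be discarded, although it belongs to the minimal collapsible set containing $X\cup Y$.

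## 5. Discussion

The separator criterion of Heng et al. (2025) decides whether a whole margin can be fitted on its own. Theorem 1 decides whether any given collection of margins suffices for any conditional distribution, and Corollary 1 shows that no other regular estimator can compensate for a missing variable. Proposition 1 also has a matrix interpretation. An unspecified entry $(c,d)$ of a maximum-determinant positive definite completion depends on a specified off-diagonal entry exactly when the corresponding edge lies in $H(\{c,d\})$.

The results do not give the size of the efficiency loss, and a single component of $\theta$ may need less data than the whole vector. Models with both discrete and continuous variables are not covered.

## References

Asmussen, S. & Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567–578.

Berry, A., Bordat, J.-P. & Cogis, O. (2000). Generating all the minimal separators of a graph. *Int. J. Found. Comput. Sci.* **11**, 397–403.

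Didelez, V. & Edwards, D. (2004). Collapsibility of graphical CG-regression models. *Scand. J. Statist.* **31**, 535–551.

Frydenberg, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18**, 790–805.

Guo, F. R., Perković, E. & Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. *Biometrika* **110**, 739–761.

Heng, P., He, S., Sun, Y. & Guo, J. (2025). Revisiting Madigan and Mosurski: collapsibility via minimal separators. arXiv:2510.09024.

Heng, P. & Sun, Y. (2023). Algorithms for convex hull finding in undirected graphical models. *Appl. Math. Comput.* **445**, 127852.

Heng, P., Sun, Y. & Guo, J. (2026). An efficient recursive decomposition algorithm for undirected graphs. arXiv:2602.19189.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Liu, B. & Guo, J. (2013). Collapsibility of conditional graphical models. *Scand. J. Statist.* **40**, 191–203.

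Madigan, D. & Mosurski, K. (1990). An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika* **77**, 315–319.

Malvestuto, F. M. (2001). A hypergraph-theoretic analysis of collapsibility and decomposability for extended log-linear models. *Statist. Comput.* **11**, 155–169.

Takata, K. (2010). Space-optimal, backtracking algorithms to list the minimal vertex separators of a graph. *Discrete Appl. Math.* **158**, 1660–1667.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, X., Guo, J. & He, X. (2011). Finding the minimal set for collapsible graphical models. *Proc. Amer. Math. Soc.* **139**, 361–373.
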